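# When Does Maximal Contradiction on the Universum Learn a Linear Classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Universum learning rests on Vapnik's principle of choosing the equivalence class of classifiers with the most contradictions. We analyze this principle itself, rather than its SVM relaxation, for linear classifiers on separable data.

Consider two classes in dimension $d\ge31$, with test points classified one at a time and ties broken by SVM. The expected error tends to zero uniformly over data distributions if and only if the Universum is supported on finitely many two-dimensional subspaces. The failure for all other Universa extends to any number of classes.

For two classes, a margin $\gamma$ in the geometry of the Universum restores learning from $n$ samples in two settings. A symmetric log-concave Universum gives expected error $O(d^3\log n/(\gamma n))$. For linearly independent inputs and a standard Gaussian Universum on their span, the leave-one-out error is $O(1/(\gamma\sqrt n))$ in any dimension, and this order is attained.

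## 1 Introduction

When features outnumber labeled samples, a classifier has to draw on prior knowledge. Universum learning supplies this knowledge as samples from the application domain that belong to none of the classes. Vapnik (1998; 2006) proposed a principle for using them. Group the classifiers into equivalence classes by the labels they give to the training and test points. Call a Universum sample a *contradiction* for an equivalence class if two of its members label the sample differently. Among the equivalence classes that fit the training data, choose the one with the most contradictions. This count was put forward as an alternative to the margin for controlling capacity (Weston et al., 2006).

The algorithms that followed replace the count by a convex penalty that keeps Universum samples near the decision boundary. They include U-SVM (Weston et al., 2006) and the multiclass MU-SVM (Dhar et al., 2018). The available theory concerns such relaxations. Sinz et al. (2008) relate U-SVM to Fisher discriminant analysis, and Zhang & LeCun (2017) give a Rademacher argument for a related penalty. Dhar et al. (2018; 2019) bound the leave-one-out (l.o.o) error and the Natarajan dimension of MU-SVM, and attribute its gains to higher contradiction. To our knowledge, neither an error bound nor an obstruction is known for Vapnik's count itself. VC bounds do not settle the matter, since the principle may use a different classifier for each test point, and in high dimension every labeling is realizable.

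This paper makes the following contributions, all for linear classifiers and separable data.

1. For two classes, linearly independent inputs and a standard Gaussian Universum on their span, we bound the l.o.o error by $\sqrt{\pi/2}/(\gamma\sqrt n)$, which is tight up to a constant (Section 3.3, Theorem 1). In the same setting we give a dimension-free bound when $n$ test points are labeled jointly (Theorem 2).
2. For two classes, $d\ge31$, one test point at a time and SVM tie-breaking, we determine exactly which Universa give distribution-free learning (Section 4.1, Theorem 3). Every Universum with a density fails, and does so for any number of classes. Random averaging fails even at constant margin (Proposition 4).
3. For two classes and any symmetric log-concave Universum, we prove a margin bound that needs no linear independence (Section 4.2, Theorem 4). Its dependence on $1/\gamma$ is tight up to logarithms for a Gaussian Universum in dimension of order $\log^2(1/\gamma)$ (Theorem 5).

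Section 5 concludes, and Appendix A contains the proofs.

Several ingredients have precedents.

- The contradictions of an equivalence class form its disagreement region (Cohn et al., 1994). Hanneke (2012) and Goel et al. (2023) compare this region, and higher-order versions of it, under the two labels of a test point. They measure it with the data distribution, and their learners may query or abstain.
- Lemma 2 leads to the logarithmic barrier used by the analytic center machine (Trafalis & Malyscheff, 2002). Its proof uses product exponential laws, in the spirit of Barvinok & Hartigan (2010).
- Our lower bounds use superimposed codes (Kautz & Singleton, 1964) and the classical neighborliness of the moment curve.

## 2 Hard-Margin SVM

This section fixes the setting and the baseline. The training set $\mathcal T=(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from $P$, with $x_i\in\mathbb R^d$ and $d\ge2$. Unless stated otherwise, there are two classes, $y=\pm1$, and the classifiers are $x\mapsto\operatorname{sign}(w\cdot x)$. We write $z=yx$ for a *signed point*.

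The distribution $P$ is *separable* if some $w^*$ has $w^*\cdot z>0$ almost surely. It has *margin* $\gamma$ if we can also take $\|w^*\|=1$ and $w^*\cdot z\ge\gamma\|z\|$. The same terms apply to a finite sample.

Let $R_n(P)$ be the expected test error of a rule given $n$ training points. Let $R_{l.o.o}$ be the fraction of a sample that is misclassified when each point is predicted from the others. Then $R_n(P)$ is the mean of $R_{l.o.o}$ over samples of size $n+1$.

The hard-margin SVM minimizes $\|w\|$ subject to $w\cdot z_i\ge1$. Its solution is determined by at most $d$ points, so every separable $P$ satisfies
$$R_n^{\rm SVM}(P)\le \frac d{n+1}. \tag{1}$$
For unit inputs with margin $\gamma$, its expected error is also at most $1/(\gamma^2(n+1))$ (Vapnik, 1998).

## 3 Maximal Contradiction on the Universum

### 3.1 MCU formulation

A *Universum* is a probability measure $\nu$ on the input space with $\nu(\{0\})=0$. A finite Universum set corresponds to its empirical measure.

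**Definition 1.** The *equivalence class* of $\mathcal T$ is $F(\mathcal T)=\{w: w\cdot z_i>0\ \text{for all } i\}$. A point $u$ is a *contradiction* if $w\cdot u>0>w'\cdot u$ for some $w,w'\in F(\mathcal T)$. The *count* $c_\nu(\mathcal T)$ is the $\nu$-measure of the contradictions. It is $-\infty$ if $F(\mathcal T)$ is empty.

The rule of maximal contradiction on the Universum (MCU) labels a test point $x$ by
$$\hat y=\arg\max_y\ c_\nu\big(\mathcal T\cup\{(x,y)\}\big), \tag{2}$$
with ties broken by the SVM trained on $\mathcal T$. We call an error *strict* if a false label has a strictly larger count than the true label. By (1),
$$R_n(P)\le \Pr(\text{strict error})+\frac d{n+1}. \tag{3}$$
All our lower bounds count strict errors, so they hold for any tie-breaking.

For $L$ classes we use the classifiers $x\mapsto\arg\max_l w_l\cdot x$, where a label is assigned when it is the unique maximizer. MU-SVM asks a Universum sample to be undecided among all the classes. Accordingly, we call $u$ a contradiction if each of the $L$ labels is assigned to it by some member of the equivalence class. Rule (2) is unchanged.

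**Proposition 1.** *If a sample uses only two of the $L$ labels, its $L$-class count equals its binary count.*

Thus a strict binary error is also an error of the $L$-class rule.

### 3.2 Dual form of MCU

In the binary case $u$ is a contradiction exactly when $-u$ is, so we may take $\nu$ to be symmetric. Let $C(\mathcal T)$ be the cone of nonnegative combinations of the signed points.

**Proposition 2.** *If $F(\mathcal T)\neq\emptyset$, then $c_\nu(\mathcal T)=1-2\nu(C(\mathcal T))$.*

So MCU picks the label whose cone has the least Universum mass. For the training cone $D$ and a signed test point $z$, put
$$\rho_\pm(z)=\nu\big((D\pm\mathbb R_+z)\setminus D\big).$$
A strict error implies $\rho_-(z)<\rho_+(z)$.

**Lemma 1.** *Let $C$ be the cone generated by finitely many points $z_t\in\mathbb R^d$, and let $D_t$ be the cone generated by all but $z_t$. At most $2d$ indices satisfy $\nu(D_t)<\nu(C)/2$.*

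### 3.3 Error bounds in high dimension

We begin with the high-dimensional, low sample size regime in which Universum methods are usually applied. The inputs may lie in any Hilbert space.

**Assumption (H).**

(i) The training and test inputs are linearly independent.

(ii) The weight vector is restricted to their span, and $\nu$ is the standard Gaussian measure on that span.

Condition (i) holds for a Gaussian kernel whenever the inputs are distinct. Condition (ii) is how a white noise Universum appears to a classifier that is expanded in the sample.

**Theorem 1.** *Under (H), every sample of $n$ points with margin $\gamma$ satisfies*
$$R_{l.o.o}\le\sqrt{\frac\pi2}\ \frac1{\gamma\sqrt n}$$
*for any tie-breaking. Conversely, if $\gamma\le1/4$ and $n\ge7/\gamma^2$, some such sample has $R_{l.o.o}\ge1/(160\gamma\sqrt n)$.*

The count therefore controls capacity even when all $2^n$ labelings are realizable. Up to a constant, its worst-case l.o.o error is the square root of the SVM bound.

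For a centered Gaussian Universum with nonsingular covariance $\Sigma$, we can impose (H) after whitening. The margin then becomes
$$\min_i\frac{y_i\,w^*\cdot x_i}{(w^{*\top}\Sigma w^*)^{1/2}\,(x_i^\top\Sigma^{-1}x_i)^{1/2}}.$$
The first factor in the denominator is the spread of the Universum about the true boundary.

Vapnik's transductive formulation labels many test points jointly. To treat it, we estimate the count directly. Rescaling an input does not change the count, so let the inputs have unit norm. Under (H), the mass of the cone of $z_1,\dots,z_m$ is a label-independent multiple of
$$I=\int_{a\ge0}\exp\Big(-\tfrac12\Big\|\sum_i a_iz_i\Big\|^2\Big)\,da .$$

**Lemma 2.** *Let $z_1,\dots,z_m$ be linearly independent unit vectors.*

*(a) If $w\cdot z_i>0$ for all $i$, then $\ln I\le\frac12\|w\|^2-\sum_i\ln(w\cdot z_i)$.*

*(b) There is $w'$ with $\|w'\|^2\le m$ and all $w'\cdot z_i\ge0$ such that $\ln I\ge\frac12\|w'\|^2-\sum_i\ln(1+w'\cdot z_i)$.*

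Loosely, maximizing contradictions maximizes the geometric mean of the margins, whereas SVM maximizes their minimum. This gives the following bound.

**Theorem 2.** *Draw $n$ training and $n$ test points i.i.d. from a distribution with margin $\gamma$, and suppose that (H) holds almost surely. Label the test points jointly so as to maximize the count. The expected fraction of test errors is at most $48(\gamma^2n)^{-1/4}$.*

We do not claim that the exponent $1/4$ is optimal.

With more than two classes, the direct and the one-vs-one uses of the count behave differently.

**Proposition 3.** *Assume (H).*

*(a) Every sample containing at least three classes has $L$-class count $1$.*

*(b) Suppose each pair of classes has margin $\gamma$. Apply binary MCU to each pair, on the span of its own inputs and the test input, and take a vote. Then $R_{l.o.o}\le L^{3/2}/(\gamma\sqrt n)$.*

## 4 Results in Fixed Dimension

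We now drop (H) and return to rule (2) with a Universum on $\mathbb R^d$.

### 4.1 Comparison between SVM and MCU

By (1), SVM learns every separable distribution at a uniform rate, however small the margin. The next theorem identifies the Universa for which MCU does so.

**Theorem 3.** *Let $d\ge31$, and let $\nu$ be any Universum on $\mathbb R^d$.*

*(a) Suppose the support of $\nu$ lies in a union of $m$ two-dimensional linear subspaces. Then, for two classes, every separable $P$ has $R_n(P)\le(2m+1)d/(n+1)$.*

*(b) Suppose it lies in no finite union of such subspaces. Then for every sufficiently large $n$ there is a separable $P$ with $R_n(P)\ge1/12$. This holds for every $L\ge2$, with $P$ supported on two of the classes.*

The distribution in (b) depends on $\nu$ and $n$. It forces some coordinates of $w$ to be so small that the Universum barely sees them. A false label can be absorbed by these hidden coordinates. The true label restricts the visible ones, and so destroys more contradictions.

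The construction uses finitely many strict inequalities between counts. By the law of large numbers, the failure persists with high probability when $\nu$ is replaced by a sufficiently large sample from it. The restriction to single test points does matter: if $n$ test points are labeled jointly in fixed dimension, VC bounds apply to every consistent choice, whatever its count.

Random averaging (RA), which performs well in the experiments of Dhar et al. (2018), depends on the training set and needs a separate example.

**Proposition 4.** *Use affine classifiers on $\mathbb R^5$, and let the Universum consist of the midpoints of all training pairs with opposite labels. For every sufficiently large $n$ there is $P$ with $R_n(P)\ge1/20$ whose inputs have norm at most $7$ and whose classes are separated by a slab of width $1$.*

Lemma 1 suggests a safeguard that works for every fixed $\nu$ and two classes. Overrule the SVM only when the other label is realizable and its cone has less than half the mass. By (1) and Lemma 1, this rule has expected error at most $3d/(n+1)$ on separable data.

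### 4.2 Effectiveness under a margin

Suppose that $\nu$ has an even log-concave density $f$. By a theorem of Ball (1988),
$$\|u\|_\nu=\Big(\int_0^\infty f(ru)\,r^{d-1}dr\Big)^{-1/d}$$
is a norm. For a Gaussian it is a multiple of $(u^\top\Sigma^{-1}u)^{1/2}$. A separable $P$ has *$\nu$-margin* $\gamma$ if some $w^*$ of dual norm one satisfies $w^*\cdot z\ge\gamma\|z\|_\nu$ almost surely.

**Theorem 4.** *If $\nu$ has an even log-concave density and $P$ has $\nu$-margin $\gamma$, then for $n\ge2$,*
$$R_n(P)\le\frac{20\,d^3\ln n}{\gamma n}.$$

**Theorem 5.** *There is $c>0$ with the following property. Let $n$ be sufficiently large, let $5\log_2^2n\le d\le\sqrt n$, and let $\nu$ be standard Gaussian on $\mathbb R^d$. Then some $P$ with margin at least $c/(nd\ln^7n)$ has $R_n(P)\ge1/12$.*

For small $\gamma$, take $d=\lceil5\log_2^2(1/\gamma)\rceil$ and a standard Gaussian Universum. By Theorems 4 and 5, the sample size beyond which the worst-case error of MCU stays below $1/12$ is $1/\gamma$, up to powers of $\log(1/\gamma)$. For SVM, $O(\log^2(1/\gamma))$ samples suffice.

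## 5 Conclusions

For linear classifiers on separable data, maximal contradiction obeys margin bounds under Gaussian and symmetric log-concave Universa. With independent inputs and a Gaussian Universum on their span, these bounds are dimension-free. Applied one test point at a time, however, the count cannot replace the margin. From dimension 31 on, it gives distribution-free learning only for Universa supported on finitely many planes.

These results concern the exact count, and the lower bounds do not apply to U-SVM or MU-SVM. The margin bounds use exact Universum masses. We leave open how far they extend to a moderate number of Universum samples and to noisy labels.

## A Proofs

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $s_\pm=\max(\pm s,0)$. Besides Ball's theorem, we use the following standard results.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
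- **Caffarelli (2000), in dimension one.** A law whose density is $e^{-s^2/2}$ times a log-concave function is the image of $N(0,1)$ under an increasing 1-Lipschitz map.
- **Contraction (Ledoux & Talagrand, 1991).** For independent random signs $\sigma_i$, a 1-Lipschitz $g$ and a bounded set of vectors $w$, $\mathbb E\sup_w\sum_i\sigma_ig(w\cdot z_i)\le\mathbb E\sup_w\sum_i\sigma_i\,w\cdot z_i$.
- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **Erdős & Szekeres (1935).** For each $N$, every sufficiently large planar set with no three collinear points contains the vertices of a convex $N$-gon.

### A.1 Proof of Proposition 1

Identify the labels $1,2$ with $+1,-1$, and let $F$ be the binary equivalence class. Every member of the $L$-class equivalence class has $w_1-w_2\in F$. Conversely, $v\in F$ gives the member $(v,-v,0,\dots,0)$. Hence the two are empty together, and every $L$-class contradiction is a binary one.

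Now let $v,v'\in F$ satisfy $v\cdot u>0>v'\cdot u$. The members built from $v$ and $v'$ assign labels 1 and 2 to $u$. For $k\ge3$, take $w_1=v'$, $w_2=-v$, $w_k=0$, and all other weights equal to $(v'-v)/2$. At each sample point, scores 1 and 2 have opposite signs in the correct order, and all other scores lie strictly between them. At $u$, every score except the $k$-th is negative. So this member assigns label $k$ to $u$. ∎

### A.2 Proof of Proposition 2 and Lemma 1

When $F$ is nonempty, its closure is the dual cone of $C$. By Farkas' lemma, $w\cdot u\ge0$ for all $w\in F$ if and only if $u\in C$. The points that are not contradictions therefore form $C\cup(-C)$. Since $C\cap(-C)=\{0\}$, Proposition 2 follows.

By Carathéodory's theorem, each $u\in C$ lies in the cone of at most $d$ generators. Hence $u\notin D_t$ for at most $d$ indices, and $\sum_t\nu(C\setminus D_t)\le d\,\nu(C)$. This proves Lemma 1. ∎

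### A.3 Proof of Theorem 1

Write the Gaussian vector as $u=\sum_ia_iz_i$. The true cone $C$ is $\{a\ge0\}$, and flipping label $t$ reverses the condition on $a_t$. Put
$$p_t=\Pr(a_t>0\mid a_i>0\text{ for all }i\ne t).$$
By Proposition 2, an error at $t$ requires $p_t\ge1/2$, and $p_t>1/2$ forces a strict error. Since $\|u\|$ is independent of the direction of $u$,
$$\sqrt{n/2}\le\mathbb E\big[\|u\|\,\big|\,C\big]\le\sqrt n. \tag{4}$$

**Upper bound.** Normalize $\|z_i\|=1$. Given the other coefficients, $a_t$ is normal with variance one and some mean $\mu$. Its positive part has mean $\psi(\mu)=\mu\Phi(\mu)+\varphi(\mu)$.

The derivative of $\psi-\sqrt{\pi/2}\,\Phi$ is $\varphi\cdot(\Phi/\varphi-\sqrt{\pi/2})$. The ratio $\Phi/\varphi$ is increasing and equals $\sqrt{\pi/2}$ at zero. Therefore
$$\psi(\mu)\ge\varphi(0)+\sqrt{\pi/2}\,\big(\Phi(\mu)-\tfrac12\big).$$
Average over the other coefficients, conditioned to be positive. If $p_t\ge1/2$, we obtain
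$$p_t\,\mathbb E[a_t\mid C]\ge\varphi(0)+\sqrt{\pi/2}\,\big(p_t-\tfrac12\big)\ge\sqrt{2/\pi}\;p_t .$$
So every error has $\mathbb E[a_t\mid C]\ge\sqrt{2/\pi}$. On $C$ we have $\gamma\sum_ia_i\le w^*\cdot u\le\|u\|$. By (4), there are at most $\sqrt{\pi n/2}/\gamma$ errors.

**Lower bound.** First we build a block of $m\ge100$ points. Let $k=\lfloor\sqrt m/10\rfloor$, and let $e_1,e_2,e'_1,\dots,e'_m$ be orthonormal. Put
$$z_t=-e_1+e_2+e'_t\quad(t\le k),\qquad z_i=e_1+e'_i\quad(i>k).$$
These points are linearly independent, and $e_1+2e_2$ separates them with margin $1/\sqrt{15}$.

Let $T=\sum_{t\le k}a_t$ and $A=\sum_{i>k}a_i$, and take expectations conditionally on $C$. Fix $t\le k$. Given the other coefficients, $u\cdot z_t$ is a centered normal variable truncated from below, so its mean is nonnegative. Since $u\cdot z_t=2T-A+a_t\le3T-A$, we get $\mathbb EA\le3\,\mathbb ET$. Also $\|u\|\le\sqrt3(A+T)$, so (4) gives $\mathbb ET\ge\sqrt{m/96}>k$. By symmetry, $\mathbb E[a_t\mid C]>1$.

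The unconditioned density of $a$ is $e^{-\|a\|^2/2}$ times a log-concave function. By the theorems of Prékopa and Caffarelli, the law of $a_t$ given that the other coefficients are positive is that of $\tau(\xi)$. Here $\xi\sim N(0,1)$, and $\tau$ is increasing and 1-Lipschitz. If $p_t\le1/2$, the zero $\xi_0$ of $\tau$ is nonnegative, and
$$\mathbb E[a_t\mid C]\le\mathbb E[\xi-\xi_0\mid\xi>\xi_0]\le\sqrt{2/\pi}<1 .$$
This is impossible, so all $k$ points are strict errors.

Finally, take $K=\lfloor1/(15\gamma^2)\rfloor\ge1/(30\gamma^2)$ orthogonal blocks, each of size at least $\lfloor n/K\rfloor\ge100$, with $n$ points in total. The margin is at least $1/\sqrt{15K}\ge\gamma$. The coefficients of different blocks are independent, so each $p_t$ is unchanged. The number of errors is at least $K\sqrt{n/(2K)}/20\ge\sqrt n/(160\gamma)$. ∎

### A.4 Proof of Lemma 2

For (a), insert $-\frac12\|u\|^2\le\frac12\|w\|^2-w\cdot u$ into $I$ and integrate.

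For (b), let $w'$ minimize $\frac12\|w\|^2-\sum_i\ln(1+w\cdot z_i)$ subject to all $w\cdot z_i\ge0$. Put $\mu_i=1/(1+w'\cdot z_i)$. The KKT conditions give
$$w'=\sum_i(\mu_i+\lambda_i)z_i,\qquad\lambda_i\ge0,\qquad\lambda_i\,w'\cdot z_i=0.$$
Hence $\|w'\|^2=\sum_i\mu_i\,w'\cdot z_i=m-\sum_i\mu_i\le m$.

Let $a_i-\lambda_i$ be independent exponential variables with means $\mu_i$. The law of $a$ has entropy $m+\sum_i\ln\mu_i$, and $\mathbb E\|\sum_ia_iz_i\|^2=\|w'\|^2+\sum_i\mu_i^2$. By Jensen's inequality,
$$\ln I\ge m+\sum_i\ln\mu_i-\tfrac12\|w'\|^2-\tfrac12\sum_i\mu_i^2
=\tfrac12\|w'\|^2+\sum_i\ln\mu_i+\sum_i\big(\mu_i-\tfrac12\mu_i^2\big).$$
The last sum is nonnegative because $\mu_i\le1$. ∎

### A.5 Proof of Theorem 2

Normalize the inputs, and let $z_1,\dots,z_{2n}$ be the true signed points, with the training points first. Put $S=12(\gamma^2n)^{1/4}$ and $\Theta=2S/\gamma$. We may assume that the claimed bound is below one. Then $S\ge24$ and $\Theta\le\sqrt n$.

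Apply Lemma 2(b) to the chosen labeling to obtain $w'$. Put $s_i=w'\cdot z_i$ and $t_i=w^*\cdot z_i\ge\gamma$. Then $s_i\ge0$ at training points and $s_i\le0$ at test errors.

**First**, we compare with nearby labelings. For almost every $\theta>0$, the vector $w'+\theta w^*$ defines a labeling that fits the training data. The chosen labeling minimizes $I$, so the two parts of Lemma 2 give
$$\sum_i\ln\frac{|s_i+\theta t_i|}{1+|s_i|}\le\theta\sqrt{2n}+\frac{\theta^2}2 .$$
Let $\psi_i$ be the average of the $i$-th term over $\theta\in[0,\Theta]$. Then $\sum_i\psi_i\le\Theta\sqrt n$.

**Second**, we bound each $\psi_i$ from below. If $s_i\ge0$, convexity of $v\mapsto\ln(s_i+e^v)$ gives
$$\psi_i\ge\ln\frac{s_i+\Theta t_i/e}{1+s_i}\ge0.$$
For general $s_i$, let $X$ be uniform on an interval whose larger endpoint modulus is $M$. Then $\mathbb E\ln|X|\ge\ln M-1-1/e$. Indeed, for $0\le r\le1$, the mean over $[-r,1]$ is $-1+r\ln r/(1+r)$, and the mean over $[r,1]$ is at least $-1$. For $X=s_i+\theta t_i$ we have $M\ge\max(|s_i|,S)$. It follows that $\psi_i\ge-3$ always, and that $\psi_i\ge\ln12-1-1/e>1$ when $|s_i|\le S/24$.

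Let $n_1$ count the indices with $-S/24\le s_i\le0$, and let $n_2$ count those with $s_i<-S/24$. Then $n_1-3n_2\le\Theta\sqrt n$. The number of errors is at most $n_1+n_2\le\Theta\sqrt n+4n_2$.

**Finally**, since $(s_i)_-=0$ at training points,
$$n_2\le\frac{24}S\sup_{\|w\|\le\sqrt{2n}}\ \sum_{i=1}^n\big[(w\cdot z_{n+i})_--(w\cdot z_i)_-\big].$$
By symmetrization and contraction, the supremum has mean at most $2\sqrt{2n}\sqrt n<3n$. The expected error rate is thus at most
$$\frac{2S}{\gamma\sqrt n}+\frac{288}S=48(\gamma^2n)^{-1/4}.\qquad∎$$

### A.6 Proof of Proposition 3

(a) Almost surely $u=\sum_ia_ix_i$ with all $a_i\ne0$. By linear independence, the score vectors $f(x_i)\in\mathbb R^L$ can be chosen freely, subject to their labels. Also $f(u)=\sum_ia_if(x_i)$.

Given a label $k$, choose $i,j$ such that $k,y_i,y_j$ are distinct. If one of $a_i,a_j$ is negative, say $a_i$, put $f(x_i)=e_{y_i}-e_k$. Otherwise put $a_if(x_i)=e_{y_i}+\frac23e_k$ and $a_jf(x_j)=e_{y_j}+\frac23e_k$. Give all remaining inputs sufficiently small scores consistent with their labels. Then $u$ receives label $k$.

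(b) A point is classified correctly if its class wins all of its $L-1$ comparisons. Let $n_k$ be the class sizes. By Theorem 1 and the Cauchy–Schwarz inequality, the number of errors is at most
$$\frac1\gamma\sum_{k<l}\sqrt{\pi(n_k+n_l)/2}\le\frac{L^{3/2}\sqrt n}\gamma.\qquad∎$$

### A.7 A construction for the lower bounds

We first define a device that makes $N$ linear forms behave like free variables, provided only a few of them are prescribed at once.

An *$(N,r,\Lambda)$-selector* on $\mathbb R^b$ consists of finitely many linear forms, called *walls*, and forms $s_1,\dots,s_N$, each a nonempty sum of walls. For every $J\subseteq[N]$ with $|J|\le r$, there must be $p_J\in[-\Lambda,\Lambda]^b$ such that:

- all walls are nonnegative at $p_J$, and at least $1$ if $J=\emptyset$;
- $s_j(p_J)=0$ for $j\in J$, and $1\le s_j(p_J)\le\Lambda$ for $j\notin J$.

Unused coordinates may be appended to increase $b$.

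Put $B=(2r+3)\Lambda$. Take a bounded open box $Q\subset\mathbb R^a$ and affine functions $\ell_1,\dots,\ell_N$ that satisfy the following condition.

**(S)** At each $v\in Q$, at most $r-1$ of the values $\ell_j(v)$ lie in $(0,B)$. At some $v^*\in Q$, all of them are at least $B$.

Consider three kinds of strict inequalities in $(v,p)\in\mathbb R^a\times\mathbb R^b$:

- the *frame*: $v\in Q$, $\|p\|_\infty<B$, and all walls positive at $p$;
- *link $j$*: $s_j(p)<\ell_j(v)$;
- *probe $j$*: $s_j(p)>1$.

Let $d=1+a+b$ and $\varepsilon>0$. Encode an inequality $c_0+c\cdot v+c'\cdot p>0$ by the signed point $(c_0,c,c'/\varepsilon)$. The inequality holds exactly when $w=(1,v,\varepsilon p)$ classifies this point correctly. The frame forces the first coordinate of $w$ to be positive, so every $w$ consistent with it has this form up to scale. All the points are separated by $w^*=(1,v^*,2\varepsilon p_\emptyset)$.

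**Lemma A.1.** *Let the training set consist of the frame, the links in $A$ and the probes in $A'$. Let $t\in A\setminus A'$, and put*
$$\Omega=\{v\in Q:\ \ell_j(v)>0\ (j\in A),\ \ \ell_j(v)>1\ (j\in A\cap A')\},\qquad\Omega'=\Omega\cap\{\ell_t>1\}.$$
*If probe $t$ is added with its true label, the projection of the equivalence class onto $v$ is contained in $\Omega'$. If it is added with the false label, the projection equals $\Omega$.*

**Proof.** The walls force $s_j(p)>0$. Together with the links and probes, this places the two projections inside $\Omega'$ and $\Omega$, respectively. It remains to lift each $v\in\Omega$ to a consistent pair $(v,p)$ with $s_t(p)<1$.

Let $J=\{t\}\cup\{j\in A:\ell_j(v)<B\}$. By (S), $|J|\le r$. Choose numbers
$$1<\beta_j<\min(2,\ell_j(v))\quad(j\in J\cap A'),\qquad 0<\beta_j<\min(1,\ell_j(v))\quad(j\in J\setminus A').$$
For small $\eta>0$, put
$$p=\eta p_\emptyset+2p_J+\sum_{j\in J}\frac{\beta_j-\eta s_j(p_\emptyset)}{s_j(p_{J\setminus\{j\}})}\,p_{J\setminus\{j\}} .$$
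The coefficients are positive and sum to less than $2r+3$, so the frame holds. We have $s_j(p)=\beta_j$ for $j\in J$, and $2\le s_j(p)<B$ otherwise. Hence all training inequalities hold, and $s_t(p)<1$. ∎

**The distribution.** Suppose that $n\le N\le2n$ and that the frame has $O(\sqrt N)$ points. Spread mass $N^{-1/4}$ uniformly over the frame, and the remaining mass uniformly over the $2N$ links and probes. Draw $z$ from this law, draw an independent fair sign $y$, and put $x=yz$.

The whole frame appears in the training set with probability $1-o(1)$. Let $\lambda=n/(2N)\in[1/4,1/2]$. The test point is an unseen probe whose link has been seen with probability
$$\tfrac12\big(e^{-\lambda}-e^{-2\lambda}\big)-o(1)\ge0.086-o(1).$$
To prove $R_n(P)\ge1/12$ for large $n$, it therefore suffices to arrange the following.

**(★)** For every $(A,A',t)$ in Lemma A.1, the false label has a strictly larger count.

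Below we write a Universum point as $u=(u_0,g,h)$ and put $\bar u(v)=u_0+g\cdot v$. Then
$$w\cdot u=\bar u(v)+\varepsilon\,h\cdot p. \tag{5}$$

### A.8 Proof of Theorem 3

**Part (a).** Let $C$ be the cone of $n+1$ signed points. It meets each of the $m$ planes in a pointed cone with at most two generators. Each generator lies in the cone of at most $d$ sample points. For all other indices $t$, we have $\nu(C\setminus D_t)=0$, which rules out a strict error. So there are at most $2md$ strict l.o.o errors, and (3) gives the bound.

**Part (b).** By Proposition 1, it suffices to produce strict binary errors. We use Section A.7 with $a=2$, $r=3$, $M=\lceil\sqrt n\rceil$ and $N=M^2$.

**First, the selector.** Give $j=(j_1,j_2)\in[M]^2$ the codeword
$$c(j)=(j_1,\ j_2,\ j_1+j_2,\ j_1-j_2).$$
Distinct codewords agree in at most one position. Let $p$ list the 28 coefficients of four polynomials $q_1,\dots,q_4$ of degree at most six, padded to length $d-3$. The walls are the values $q_k(i)$ at integers $|i|\le2M$, and $s_j=\sum_kq_k(c_k(j))$.

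For $|J|\le3$, define $p_J$ by $q_k(\tau)=\prod_{i\in J}(\tau-c_k(i))^2$. If $j\in J$, then $s_j(p_J)=0$. If $j\notin J$, then in some position $c(j)$ differs from all codewords of $J$, so $s_j(p_J)\ge1$. This is a selector for some finite $\Lambda$, and its frame has $O(M)$ points.

**Second, the coordinates.** The hypothesis lets us choose, one at a time, arbitrarily many points of the support of $\nu$ with every three linearly independent. Apply a random Gaussian linear map $\pi:\mathbb R^d\to\mathbb R^3$. Almost surely it preserves the independence of these triples. By Fubini's theorem, it also has $\nu(\ker\pi)=0$ almost surely.

Since $\nu$ is symmetric, we may change signs so that the images lie in an open halfspace. By the Erdős–Szekeres theorem, we can select $N$ images $f_1,\dots,f_N$ that all span extreme rays of the cone they generate.

Choose coordinates on $\mathbb R^3$ in which $\sum_jf_j=(1,0,0)$, and extend them to coordinates on $\mathbb R^d$ in which $\pi u=(u_0,g)$. Counts are invariant when the same invertible linear map is applied to the data and the Universum, so we may work in these coordinates.

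The $f_j$ are now affine functions on $\mathbb R^2$ that sum to $1$. No three vanish at a common point, because any three span $\mathbb R^3$. Each ray is exposed by a linear functional, which we normalize to $(1,v_j)$. Thus $f_j(v_j)=0<f_i(v_j)$ for $i\ne j$.

**Third, the functions $\ell_j$.** Let $Q$ be an open square containing all the $v_j$, let $v^*$ be their mean, and put $\ell_j=f_j/\delta+1/2$. If $\ell_j(v)\in(0,B)$, then $|f_j(v)|<\delta B$. By compactness, (S) holds for small $\delta$. We can also ensure that $\ell_i(v_j)>1$ for $i\ne j$.

For each $(A,A',t)$, the open set $\Omega$ contains $v_t$. So $f_t$ changes sign on $\Omega$, while $f_t\ge\delta/2$ on the closure of $\Omega'$.

Now translate $Q$ and all the $\ell_j$ by a common small vector. Then $f_t$ still changes sign on $\Omega$ and is positive on the closure of $\Omega'$. Since $\bar u\ne0$ for $\nu$-almost every $u$, Fubini's theorem lets us choose the translation so that $\nu\{u:\bar u(v)=0\}=0$ at every vertex $v$ of each of the finitely many polygons $\Omega'$.

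Let $\kappa(\Omega)=\nu\{u:\bar u\text{ changes sign on }\Omega\}$. Consider the set of $u$ for which $\bar u$ changes sign on $\Omega$ and is positive on the closure of $\Omega'$. This set is open and meets the support of $\nu$. As $\Omega'\subseteq\Omega$, we get $\kappa(\Omega)>\kappa(\Omega')$.

**Finally, let $\varepsilon\to0$.** The sets of consistent pairs $(v,p)$ are bounded and do not depend on $\varepsilon$. By (5) and Lemma A.1:

- If $\bar u$ changes sign on $\Omega$, then $u$ is eventually a contradiction under the false label.
- If $\bar u$ does not change sign on $\Omega'$ and is nonzero at its vertices, then it is bounded away from zero on $\Omega'$. So $u$ is eventually not a contradiction under the true label.

By Fatou's lemma, the false count has lower limit at least $\kappa(\Omega)$, and the true count has upper limit at most $\kappa(\Omega')$. There are finitely many triples $(A,A',t)$, so (★) holds for small $\varepsilon$. ∎

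### A.9 Proof of Proposition 4

Let $N=\lceil n/3\rceil$, $\tau_j=j/N$ and $m_j=(1,\tau_j,\dots,\tau_j^4)$ for $j\in[N]$. The origin has label $-1$ and probability $1/2$. Each of the points $m_j$ and $3m_j$ has label $+1$ and probability $1/(4N)$. All norms are below $7$, and the first coordinate provides the separating slab.

Suppose the test point is an unseen $m_t$, and that the origin and $3m_t$ have been seen. The probability of this event tends to $(e^{-3/4}-e^{-3/2})/4>1/20$.

Scale each consistent affine function to equal $-1$ at the origin. Its value at $\lambda m_j$ is then $\lambda q(\tau_j)-1$, where $q$ is a polynomial of degree at most four. A seen $m_j$ requires $q(\tau_j)>1$, and a seen $3m_j$ requires $q(\tau_j)>1/3$. The false label requires $q(\tau_t)<1$.

We can prescribe $q$ at $\tau_t$ and at one other node $\tau_j$ while keeping $q>1$ at all remaining nodes. To do so, add a large multiple of $(\tau-\tau_t)^2(\tau-\tau_j)^2$ to the linear interpolant. The Universum points are of three kinds.

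- The point $m_j/2$ with $m_j$ seen. It is a contradiction under the false label: take $q(\tau_j)=3/2$ or $3$.
- The point $3m_j/2$ with $m_j$ unseen, including $j=t$. It is a contradiction under the false label: take $q(\tau_j)=1/2$ or $3/4$.
- The point $3m_j/2$ with $m_j$ seen. It is a contradiction under neither label.

Under the true label, $3m_t/2$ is not a contradiction. The false label therefore has a strictly larger count. ∎

### A.10 Proof of Theorem 4

We may assume $n\ge2d$, since otherwise the bound exceeds one. By polar integration, the probability density $\omega\propto e^{-\|u\|_\nu}$ gives every cone the same mass as $\nu$. We replace $\nu$ by this law and keep the norm. Then $\|u\|_\nu$ is independent of the direction of $u$ and has mean $d$. Normalize $\|z\|_\nu=1$, which does not affect strict errors.

Let $D$ be the training cone. By Lemma 1 and exchangeability, the event $\rho_+(z)>\nu(D)$ has probability at most $2d/(n+1)$. It remains to bound the strict errors with $0<\rho_+(z)\le\nu(D)$. In this case $D$ is full-dimensional and pointed.

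For a facet $E$ of $D$, let $w_E$ be its inner Euclidean unit normal, and let $\mu_E$ be the surface integral of $\omega$ over $E$. Put
$$\mu^\pm(z)=\sum_E\mu_E\,(w_E\cdot z)_\pm,\qquad\|z\|_D=\mu^+(z)+\mu^-(z).$$
The normals span $\mathbb R^d$, so $\|\cdot\|_D$ is a norm.

**First, the false label.** Up to null sets, $(D-\mathbb R_+z)\setminus D$ is the disjoint union of the sets $E-\mathbb R_+z$ over the facets with $w_E\cdot z>0$. Since $\omega(v-sz)\ge e^{-s}\omega(v)$,
$$\rho_-(z)=\sum_E(w_E\cdot z)_+\int_E\int_0^\infty\omega(v-sz)\,ds\,dv\ \ge\ \mu^+(z). \tag{6}$$

**Second, the true label.** Put $G(s)=\nu(D+[0,s]z)$. The same decomposition gives $G'(0)=\mu^-(z)$. The set $\{(u,s):s\ge0,\ u\in D+[0,s]z\}$ is convex, so $G$ is log-concave by Prékopa's theorem.

If $u=v+sz$ with $v\in D$ and $s\ge0$, then $\gamma s\le w^*\cdot u\le\|u\|_\nu$. By Markov's inequality, at least half the mass of the cone $(D+\mathbb R_+z)\setminus D$ has norm at most $2d$. Hence $G(2d/\gamma)\ge\nu(D)+\rho_+(z)/2$. Using $\ln(1+x/2)\ge0.4x$ on $[0,1]$, we get
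$$\frac{0.4\,\rho_+(z)}{\nu(D)}\le\ln\frac{G(2d/\gamma)}{G(0)}\le\frac{2d}\gamma\,\frac{\mu^-(z)}{\nu(D)}. \tag{7}$$
By (6) and (7), a strict error in the case under consideration has $\mu^+(z)<5d\,\mu^-(z)/\gamma$. Thus
$$\frac{\mu^-(z)}{\|z\|_D}\ge\frac\gamma{6d}. \tag{8}$$

**Third, event (8) is rare.** Fix $D$, and let $\eta=\max_E\Pr_z(w_E\cdot z<0)$. Take an Auerbach basis $e_1,\dots,e_d$ for $\|\cdot\|_D$. Then $|w_E\cdot z|\le\|z\|_D\sum_k|w_E\cdot e_k|$, so
$$\mathbb E_z\frac{\mu^-(z)}{\|z\|_D}\le\eta\sum_E\mu_E\sum_k|w_E\cdot e_k|=\eta\sum_k\|e_k\|_D=d\eta .$$
Given $D$, event (8) therefore has probability at most $6d^2\eta/\gamma$.

Set $\eta=0$ when $D$ is not full-dimensional. Each $w_E$ is determined up to sign by $d-1$ training points, and it is nonnegative on all the others. A union bound gives $\Pr(\eta>s)\le2n^{d-1}e^{-s(n-d+1)}$. Integrating,
$$\mathbb E\eta\le\frac{1+\ln(2n^{d-1})}{n-d+1}\le\frac{3d\ln n}n .$$
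Together with (3), this yields
$$R_n(P)\le\frac{18d^3\ln n}{\gamma n}+\frac{3d}{n+1}\le\frac{20d^3\ln n}{\gamma n}.\qquad∎$$

### A.11 Proof of Theorem 5

We use Section A.7 with $a=k=\lceil\log_2n\rceil$, $r=2$ and $N=2^k$. The indices are the sign vectors $\sigma\in\{\pm1\}^k$.

**First, the selector.** The walls are $4k^2$ coordinates $p_{i,j,\alpha,\beta}$, with $i,j\in[k]$ and $\alpha,\beta=\pm1$. Put $s_\sigma=\sum_{i,j}p_{i,j,\sigma_i,\sigma_j}$. Let $p_J$ be the indicator of the walls used by no member of $J$.

If $\sigma$ differs from $\sigma'$ at $i$ and from $\sigma''$ at $j$, then neither of them uses $p_{i,j,\sigma_i,\sigma_j}$. So this is a selector with $\Lambda=k^2$ and $B=7k^2$. Append unused coordinates, on which every $p_J$ is zero, to reach dimension $d$. This is possible for large $n$, and the frame has $O(\sqrt N)$ points.

Let $Q=(-1/k,1/k)^k$ and $\ell_\sigma(v)=Bk(1-\sigma\cdot v)$. On $Q$ we have $\ell_\sigma(v)=B\|kv-\sigma\|_1$. At most one of these values is below $B$, so (S) holds with $v^*=0$.

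**Second, the counts.** For either label of probe $t$, let $H(g,h)$ be the supremum of $g\cdot v+\varepsilon h\cdot p$ over the consistent pairs. By (5), $u$ is a contradiction exactly when $-H(g,h)<u_0<H(-g,-h)$. The count is therefore $2\,\mathbb E\Phi(H)-1$.

Let $H_\Omega$ and $H_{\Omega'}$ be the support functions of $\Omega$ and $\Omega'$. We have $|h\cdot p|\le B\|h\|_1$, $\mathbb E\|h\|_1\le d$ and $\Phi'\le1/2$. By Lemma A.1, half the difference between the false and the true count is at least
$$\mathbb E\big[\Phi(H_\Omega(g))-\Phi(H_{\Omega'}(g))\big]-\varepsilon Bd. \tag{9}$$

The integrand in (9) is nonnegative. Consider the event that $\operatorname{sign}(g)=t$, $\|g\|_1\le2k$ and $\min_i|g_i|\ge1/(4k)$. By Markov's inequality and a union bound, its probability is at least $(1-0.4-0.2)2^{-k}$.

The corner $t/k$ lies in the closure of $\Omega$, so on this event $H_\Omega(g)=\|g\|_1/k\le2$. Every $v\in\Omega'$ has $\|kv-t\|_1>1/B$, and $0\in\Omega'$. Hence on this event
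$$0\le H_{\Omega'}(g)\le H_\Omega(g)-\frac1{4k^2B}.$$
The expectation in (9) is thus at least $0.4\,\varphi(2)\,2^{-k}/(28k^4)$. So (★) holds with $\varepsilon=c_02^{-k}/(k^6d)$, for a small absolute constant $c_0>0$.

**Finally, the margin.** Write the box constraints as $1\pm kv_i>0$ and $B\pm p_i>0$. The vector $w^*=(1,0,2\varepsilon p_\emptyset)$ has norm at most $2$, and $w^*\cdot z\ge1$ at every signed point. For large $n$, every signed point has norm at most $2k/\varepsilon$. The margin is therefore at least $\varepsilon/(4k)\ge c/(nd\ln^7n)$. ∎
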